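# Finite termination of explicit exchange methods over convex sets and cones: a facial characterization and a graded tolerance rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit exchange method for convex semi-infinite programming adds a violated constraint and discards the inactive ones, while a side constraint $x\in X\subseteq\mathbb R^n$ stays in every subproblem. We determine how its termination depends on $X$. Consider problems with a differentiable convex objective, affine constraints and a Slater point, and break ties by least norm. For a closed convex set $C$, we prove that all bounded runs over the sets $X=C\times\mathbb R^l$, $l\ge0$, are finite if and only if any two exposed faces of $C$ are disjoint or nested. Without the free variables, a symmetric cone has this termination property if and only if it is a single second-order cone, and a proper cone in $\mathbb R^3$ has it if and only if it is not polyhedral. We then modify the method by imposing the $i$th oldest constraint with tolerance $(i-1)\eta/(n+1)$, where $\eta$ is the stopping tolerance. The modified method retains at most $n$ constraints. It terminates within an explicit number of iterations on every solvable convex problem whose objective is level-bounded on $X$.

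**Key words.** semi-infinite programming, exchange method, finite termination, exposed face, second-order cone

**Mathematics Subject Classification:** 90C34, 90C25, 52A20

## 1 Introduction

We study the convex semi-infinite program

$$
\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& x\in X,\quad c(x,s)\le0\quad\forall s\in\Omega.\end{array}\tag{1.1}
$$

Here $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $\Omega\subset\mathbb R^m$ is compact, $f:\mathbb R^n\to\mathbb R$ is convex, and $c:\mathbb R^n\times\Omega\to\mathbb R$ is continuous and convex in $x$. The set $X$ collects the constraints that are kept in every subproblem, for instance second-order cone (SOC) or semidefinite constraints.

An exchange method solves (1.1) with finitely many indices, adds an index violated by more than a tolerance $\eta>0$, and repeats. If no index is ever removed, every bounded run is finite by compactness [2]. The explicit method of Lai and Wu [12] removes all inactive indices at once. Its subproblems stay small, but the compactness argument is lost.

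Several remedies are known. Topkis [16] justified such deletions under a strict convexity condition on the objective. The schemes of [6, 9] postpone deletions until a progress test is passed. Carasso and Laurent [5] treated degenerate linear subproblems by a chain of nested exchanges. The methods of [1, 14] make the subproblems strongly convex by regularization. For the unmodified method, the finite termination theorems of [10, 11, 17] assume strict convexity or conditions on the generated sequence.

The closest work is that of Hayashi, Zhang and Wu [11], who consider products of SOCs. Without strict convexity, they prove termination if four uniform nondegeneracy conditions hold along the run. They also find that one of the four, strict complementarity in the cone, is unnecessary for a single SOC. This raises two questions. Which geometric property of $X$ makes the method terminate without such conditions? And what should be changed when $X$ lacks that property?

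Our results are as follows. The first two concern bounded runs, a differentiable objective and a Slater point. The constraints are affine, or more generally satisfy Assumption B below. Ties are always broken by least norm.

- The method always terminates over $C\times\mathbb R^l$, for all $l$, if and only if any two exposed faces of $C$ are disjoint or nested (Theorem 4.3). This holds for every closed convex set $C$. If the condition fails, the method can converge to a wrong value with affine data and most violated indices.
- Without free variables, the method always terminates over a symmetric cone exactly when the cone is a single SOC. It always terminates over a proper cone in $\mathbb R^3$ exactly when the cone is not polyhedral (Theorem 4.4).
- If the retained constraints receive tolerances graded by age, the method terminates on every solvable problem (1.1) with $f$ level-bounded on $X$ (Theorem 5.1). It retains at most $n$ indices, leaves $f$ unchanged, and accepts any index violated by more than $\eta$. No differentiability, constraint qualification or nondegeneracy is needed. With exact constraints, no bound on the number of retained indices gives such a guarantee (Proposition 5.2).

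We do not characterize all cones in the absence of free variables, and we do not claim that the iteration bound of Theorem 5.1 is sharp.

The analyses in [10, 11] exploit an asymmetry between the optimality conditions of two consecutive iterations. We use the same asymmetry, but compare an iteration with the one at which its youngest constraint with a nonvanishing multiplier was added. This choice makes lower bounds on the multipliers unnecessary.

Section 2 collects preliminaries and Section 3 states the two algorithms. Section 4 analyzes the unmodified method, and Section 5 the method with graded tolerances.

## 2 Preliminaries

Let $V^*$ be the optimal value of (1.1). We write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $\|x\|<\|y\|$. The set $\{x\mid x\prec y\}$ is convex, and with each of its points $x$ it contains the half-open segment $[x,y)$. By *the optimum* of a convex program with objective $f$ we mean its optimal solution of least Euclidean norm. It precedes every other feasible point.

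The following use of Helly's theorem is standard; see, e.g., [4].

**Lemma 2.1** *Let $\hat x$ be the optimum of $f$ over $X$ under finitely many constraints $g_i(x)\le0$, with $g_i:\mathbb R^n\to\mathbb R$ convex. Then one can choose at most $n$ of these constraints, all active at $\hat x$, such that $\hat x$ remains the optimum when only they are imposed.*

*Proof.* Let $D=\{x\in X\mid x\prec\hat x\}$. No point of $D$ satisfies all the active constraints, since a short step from $\hat x$ towards such a point would be feasible and would precede $\hat x$. By Helly's theorem, at most $n+1$ sets among $D$ and the active sets $\{g_i\le0\}$ have empty intersection. One of them is $D$, because the others contain $\hat x$. ∎

An *exposed face* of $X$ is a nonempty set of the form $\operatorname{argmin}_{x\in X}z^\top x$. The choice $z=0$ gives $X$ itself. If one exposed face is properly contained in another, its dimension is smaller. The next fact is due to Mangasarian [13].

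**Lemma 2.2** *Let $\theta:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $Z\ne\emptyset$ be its set of minimizers over $X$. Then $\nabla\theta$ has a constant value $z$ on $Z$, and $Z$ is contained in the exposed face $F(\theta):=\operatorname{argmin}_{x\in X}z^\top x$.*

*Proof.* For $y,y'\in Z$ we have $0\le\nabla\theta(y)^\top(y'-y)\le\theta(y')-\theta(y)=0$. Hence $y'$, like $y$, minimizes $\theta(x)-\nabla\theta(y)^\top x$ over $\mathbb R^n$, and so $\nabla\theta(y')=\nabla\theta(y)$. The inclusion is the first-order optimality condition. ∎

**Definition 2.1** A *crossing point* of $X$ is a point that lies in two exposed faces of $X$, neither of which contains the other.

There is no crossing point if $X=\mathbb R^n$, if $X$ is strictly convex, or if $X$ has interior points and a unique supporting hyperplane at each boundary point.

A cone is *proper* if it is closed, convex, pointed and has interior points. A proper cone of dimension at least two has two distinct exposed rays, by Straszewicz's theorem [15, Theorem 18.6] applied to a compact base. Its apex is therefore a crossing point.

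The following assumptions are needed only in the analysis of the unmodified method.

**Assumption A** *The function $f$ is differentiable, and there are $\bar x\in X$ and $\sigma>0$ with $c(\bar x,s)\le-\sigma$ for all $s\in\Omega$.*

**Assumption B** *For each $s\in\Omega$, either $c(\cdot,s)$ is affine, or $X$ contains no nondegenerate segment on which $f$ is constant and $c(\cdot,s)$ vanishes.*

Assumption B allows any mixture of affine and strictly convex constraints.

## 3 The explicit exchange methods

For a finite set $E\subseteq\Omega$, let $\mathrm P(E)$ be problem (1.1) with $\Omega$ replaced by $E$.

**Algorithm 1**

**Step 0.** Choose $\eta>0$ and a finite, possibly empty, set $E_0$ whose indices are all active at the optimum $x^0$ of $\mathrm P(E_0)$. Set $k:=0$.

**Step 1.** Choose $s^k\in\Omega$ with $c(x^k,s^k)>\eta$. If there is none, stop.

**Step 2.** Compute the optimum $x^{k+1}$ of $\mathrm P(E_k\cup\{s^k\})$.

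**Step 3.** Choose a set $E_{k+1}\subseteq E_k\cup\{s^k\}$ of indices active at $x^{k+1}$ such that $x^{k+1}$ is the optimum of $\mathrm P(E_{k+1})$. Increase $k$ by one and return to Step 1.

A *run* is any sequence generated by these steps; in particular, its subproblems are solvable. If (1.1) is feasible and $f$ is level-bounded on $X$, all subproblems are solvable and all runs are bounded.

In Step 3 one may always keep all active indices. If the subproblems have unique solutions, one may keep only those with positive multipliers, as in [11]. The indices that [11] keeps permanently are regarded here as part of $X$. Least-norm tie-breaking was used for cutting planes in [3].

The second algorithm stores the indices in a list, oldest first.

**Algorithm 2**

**Step 0.** Choose $\eta>0$ and put $\rho:=\eta/(n+1)$. Let $E_0$ be the empty list and $x^0$ the optimum of $f$ over $X$. Set $k:=0$.

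**Step 1.** Choose $s^k\in\Omega$ with $c(x^k,s^k)>\eta$. If there is none, stop. Otherwise let $(s_1,\dots,s_q)$ be the list $E_k$ followed by $s^k$.

**Step 2.** Compute the optimum $x^{k+1}$ of
$$\text{Minimize } f(x)\quad\text{subject to } x\in X,\quad c(x,s_i)\le(i-1)\rho\quad(i=1,\dots,q).$$

**Step 3.** Choose at most $n$ active constraints such that $x^{k+1}$ remains the optimum when only they are imposed, with unchanged right-hand sides. Let $E_{k+1}$ list their indices in their present order. Increase $k$ by one and return to Step 1.

Step 3 is possible by Lemma 2.1. When an index is deleted, every younger index moves forward in the list, so its constraint is tighter in the next subproblem. Varying tolerances are a familiar anti-cycling device in the simplex method [8]. Here they are tied to the position in the list.

In both algorithms, $x^{k+1}$ differs from $x^k$ and satisfies the retained constraints for which $x^k$ is the optimum. Therefore

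$$x^0\prec x^1\prec x^2\prec\cdots.\tag{3.1}$$

## 4 Convergence analysis of Algorithm 1

### 4.1 Technical propositions

Throughout this subsection, Assumptions A and B hold and $\{x^k\}$ is an infinite bounded run of Algorithm 1.

The *entry time* of $s\in E_k$ is the largest $\tau<k$ with $s=s^\tau$, or $\tau=-1$ if there is none. By Step 3,

$$c(x^j,s)=0\quad(\tau<j\le k),\qquad c(x^\tau,s)>\eta\quad\text{if }\tau\ge0.\tag{4.1}$$

Distinct indices of $E_k$ cannot share a nonnegative entry time.

**Proposition 4.1** (a) *There is $\delta>0$ with $\|x^{k+1}-x^k\|\ge\delta$ for all $k$.* (b) *The numbers $|E_k|$ are bounded.* (c) *The values $f(x^k)$ converge to a number $V$, and $f(x^k)<V$ for all $k$.*

*Proof.* The function $c$ is uniformly continuous on the product of a bounded set with $\Omega$. Since $c(x^k,s^k)-c(x^{k+1},s^k)>\eta$, we get (a), as in [11, Proposition 4.3].

If $s,s'\in E_k$ have entry times $\tau<\tau'$, then $c(x^{\tau'},s')-c(x^{\tau'},s)>\eta$ by (4.1). The indices with nonnegative entry times are thus uniformly separated in the compact set $\Omega$, which gives (b).

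The values $f(x^k)$ are nondecreasing and bounded. If $f(x^{k+1})=f(x^k)$, both points solve $\mathrm P(E_k)$. Since $x^k$ is the projection of the origin onto the solution set, $\|x^{k+1}\|^2\ge\|x^k\|^2+\delta^2$. The run is bounded, so the values are not eventually constant. This proves (c). ∎

By Assumption A there are Lagrange multipliers $\nu_k(s)\ge0$ such that

$$\Lambda_k(x):=f(x)-f(x^k)+\sum_{s\in E_k}\nu_k(s)c(x,s)\ge0\qquad\forall x\in X.$$

Substituting $\bar x$ gives $\sum_s\nu_k(s)\le(f(\bar x)-f(x^0))/\sigma$. Moreover,

$$\Lambda_k(x^k)=0,\qquad0\le\Lambda_k(x^{k+1})\le f(x^{k+1})-f(x^k).\tag{4.2}$$

Every sequence of iteration numbers tending to infinity has a subsequence along which $|E_k|$ is constant and the indices and multipliers converge. Along it, $\Lambda_k$ converges uniformly on bounded sets to a function

$$\Lambda=f-V+\sum_{i=1}^q\nu_i\,c(\cdot,s_i),\tag{4.3}$$

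which is nonnegative on $X$. We call it a *limit Lagrangian*.

**Proposition 4.2** *Let $\Lambda_k\to\Lambda$ along a sequence $k\to\infty$. After passing to a subsequence, there are times $\tau=\tau(k)<k$ with $\tau\to\infty$, a limit Lagrangian $\Lambda'$, and points $y,y'$ such that $\Lambda_\tau\to\Lambda'$, $x^{\tau+1}\to y$, $x^\tau\to y'$, and*

(a) *$\max_{\tau<j\le k}\Lambda(x^j)\to0$, so that $\Lambda(y)=0$;*

(b) *$\Lambda(y')>0$;*

(c) *$\Lambda'(y)=\Lambda'(y')=0$, and $\Lambda'-f$ is affine.*

*Proof.* List the indices $s_{1,k},\dots,s_{q,k}$ of $E_k$ in the order of their entry times $\tau_1(k)\le\dots\le\tau_q(k)$. We may assume that $q$ is constant, that $s_{i,k}\to s_i$ and $\nu_k(s_{i,k})\to\nu_i$, and that each $\tau_i(k)$ is constant or tends to infinity. Then (4.3) holds.

Suppose that $\tau_i(k)$ is constant for every $i$ with $\nu_i>0$. Fix $j\ge0$ larger than these constants. By (4.1), $c(x^j,s_i)=0$ for all such $i$. Hence $\Lambda(x^j)=f(x^j)-V<0$, which is impossible.

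Consequently there is a largest $h$ with $\nu_h>0$, and $\tau:=\tau_h(k)$ tends to infinity. By (4.1),

$$c(x^j,s_{i,k})=0\quad(i\le h,\ \tau<j\le k),\qquad c(x^\tau,s_{i,k})=0\quad(i<h),\qquad c(x^\tau,s_{h,k})>\eta.$$

Pass to a subsequence along which $x^\tau$, $x^{\tau+1}$, and the indices and multipliers of $E_\tau$ converge. Uniform continuity gives (a) and $\Lambda(y')\ge\nu_h\eta>0$. From (4.2) we obtain $\Lambda'(y)=\Lambda'(y')=0$.

Write $\Lambda'=f-V+\sum_i\nu_i'c(\cdot,s_i')$, keeping only the terms with $\nu_i'>0$. Each $s_i'$ is a limit of indices of $E_\tau$, so $c(y',s_i')=0$ and $c(y,s_i')\le0$. Also $f(y)=f(y')=V$. Thus $f-V$ and all the functions $c(\cdot,s_i')$ are nonpositive on $[y,y']$. Since $\Lambda'\ge0$ there, all of them vanish on this segment. As $y\ne y'$, Assumption B shows that each $c(\cdot,s_i')$ is affine. ∎

Repeating this step produces an infinite chain of faces.

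**Proposition 4.3** *There are a hyperplane $\Pi$, exposed faces $F_1,F_2,\dots$ of $X$, and accumulation points $y_i,y_i'\in\Pi$ of the run such that, for every $i\ge1$,*

(a) *$y_i,y_i',y_{i+1}\in F_i$, $\ y_{i+1}'\notin F_i$, and $\|y_i'-y_i\|\ge\delta$;*

(b) *if $F_i\cap\Pi$ is one-dimensional, then $\|y_{i+1}-y_i\|\ge\delta$.*

*Proof.* Start with any limit Lagrangian $\Lambda^0$. Given $\Lambda^i$ and its sequence of iteration numbers, apply Proposition 4.2. Denote its output by $\Lambda^{i+1},y_{i+1},y_{i+1}'$, and use the times $\tau$ as the sequence for $\Lambda^{i+1}$.

For $i\ge1$ the function $\Lambda^i-f$ is affine. Let $Z_i$ be the set of zeros of $\Lambda^i$ in $X$, let $z_i$ be the gradient of $\Lambda^i$ on $Z_i$, and put $F_i:=F(\Lambda^i)$ as in Lemma 2.2. Then $y_i,y_i',y_{i+1}\in Z_i\subseteq F_i$, and $\|y_i'-y_i\|\ge\delta$ by Proposition 4.1. Since $\Lambda^i-\Lambda^{i+1}$ is affine with gradient $z_i-z_{i+1}$,

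$$z_i^\top(y_{i+1}'-y_{i+1})=(z_i-z_{i+1})^\top(y_{i+1}'-y_{i+1})=\Lambda^i(y_{i+1}')>0.$$

Hence $y_{i+1}'\notin F_i$, and (a) holds.

The gradient $\nabla f$ is constant on each $Z_i$, and consecutive sets $Z_i$ meet. So $\nabla f$ has a single value $g$ on their union. We have $g\ne0$, because $f(x^0)<V=f(y_1)$. On this union, the two gradient inequalities give $f(x)-V=g^\top(x-y_1)$. Therefore every accumulation point of the run that belongs to some $Z_i$ lies in

$$\Pi:=\{x\mid g^\top(x-y_1)=0\}.$$

To prove (b), suppose that $F_i\cap\Pi$ is one-dimensional and $\|y_{i+1}-y_i\|<\delta$. Let $\tau<k$ be the times in the application of Proposition 4.2 to $\Lambda^i$, so that

$$x^{\tau+1}\to y_{i+1},\qquad x^k\to y_i',\qquad x^{k+1}\to y_i.$$

For $u:=y_i'-y_i$, the number $u^\top y_i'$ exceeds both $u^\top y_i$ and $u^\top y_{i+1}$. Hence, for large $k$, a maximizer $j$ of $u^\top x^j$ over $\tau+1\le j\le k+1$ is not an endpoint of this range. Pass to a subsequence with

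$$x^{j-1}\to\xi_-,\qquad x^j\to\xi,\qquad x^{j+1}\to\xi_+,\qquad s^{j-1}\to s.$$

By Proposition 4.2(a) and $y_i\in Z_i$, the three limit points lie in $Z_i\cap\Pi$, and so on a line with direction $u$. Both $\xi_-$ and $\xi_+$ differ from $\xi$, and they lie on the same side of it. Thus $S:=[\xi_-,\xi]\cap[\xi_+,\xi]$ is a nondegenerate segment. It lies in $Z_i\cap\Pi$, so $f=V$ on $S$.

Every point of $[x^{j-1},x^j)$ is feasible for $\mathrm P(E_{j-1})$ and precedes $x^j$, so it violates the constraint $s^{j-1}$. In the limit, $c(\cdot,s)\ge0$ on $[\xi_-,\xi]$. Furthermore $s^{j-1}\in E_j$, for otherwise $x^{j-1}$ would be feasible for $\mathrm P(E_j)$, contrary to (3.1). Hence $c(\cdot,s)\le0$ on $[\xi_+,\xi]$.

It follows that $c(\cdot,s)$ vanishes on $S$. By Assumption B it is affine, so it vanishes on the whole line. This contradicts $c(\xi_-,s)\ge\eta$. ∎

### 4.2 Finite termination

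**Theorem 4.1** *Under Assumptions A and B, every infinite bounded run of Algorithm 1 has an accumulation point that is a crossing point of $X$. In particular, if $X$ has no crossing point, every bounded run is finite.*

*Proof.* In Proposition 4.3 we have $y_{i+1}\in F_i\cap F_{i+1}$ and $F_{i+1}\not\subseteq F_i$. If no $y_{i+1}$ were a crossing point, then $F_1\subsetneq F_2\subsetneq\cdots$, and the dimensions would increase without bound. ∎

The apex of a cone is usually a crossing point. For two classes of cones it causes no harm.

**Theorem 4.2** *Let Assumptions A and B hold, and let $X=\mathcal K$ be a proper cone. Suppose that* (i) *every exposed face other than $\mathcal K$ has dimension at most one, or* (ii) *$n=3$ and $\mathcal K$ is not polyhedral. Then every bounded run of Algorithm 1 is finite.*

*Proof.* Suppose not, and apply Proposition 4.3. In case (i), part (a) shows that the $F_i$ are rays and that consecutive ones differ. Hence $y_2=y_3=0$, contrary to part (b).

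In case (ii), put $D:=\mathcal K\cap\Pi$ and $G_i:=F_i\cap\Pi$. Each $G_i$ is an exposed face of $D$ that contains two points and misses $y_{i+1}'\in D$. So $D$ is two-dimensional and the $G_i$ are edges of $D$. Consecutive edges are distinct, and their common point $y_{i+1}$ is an endpoint of both. By part (b), $G_i=[y_i,y_{i+1}]$ has length at least $\delta$ for $i\ge2$.

These edges lie on the boundary of the intersection of $D$ with a large ball, and that boundary has finite length. So only finitely many distinct edges occur. Since consecutive ones differ, some of them form a cycle. The edges of the cycle are all the edges of the polygon spanned by its vertices, and each of them supports $D$. Hence $D$ equals this polygon.

As $D$ is bounded and is not a point, $0\notin\Pi$, and the plane through $0$ parallel to $\Pi$ meets $\mathcal K$ only at $0$. Since $\mathcal K$ is pointed, each of its rays meets $\Pi$. Thus $\mathcal K$ is generated by a polygon, a contradiction. ∎

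### 4.3 Problems with infinite runs

In the next two examples the data are affine in $x$, there is a Slater point, and every subproblem that occurs has a unique solution. The index sets are finite disjoint unions of points and compact intervals.

**Example 1 (two sign constraints and two free variables).** Minimize $t$ over $(v_0,v_1,w,t)\in\mathbb R^2_+\times\mathbb R^2$. For $i\in\{0,1\}$ write

$$\alpha=v_i,\qquad\beta=v_{1-i},\qquad\omega=(-1)^iw,\qquad g_\varepsilon=\alpha+\varepsilon(2\omega-\beta-18).$$

For both values of $i$ and all $\varepsilon\in[0,1/100]$, impose

$$A_i:=1-\alpha-\omega\le0,\qquad B_i:=\alpha+\beta+\omega-3\le0,\qquad H_{i,\varepsilon}:=\tfrac14(1+10\varepsilon)(g_\varepsilon-t)\le0.$$

The point $(5/4,5/4,0,2)$ is a Slater point. The constraints $A_0,A_1$ give $v_0+v_1\ge2$, and $H_{i,0}$ gives $t\ge v_i$. Hence $V^*\ge1$.

Let $\eta=1/2$ and $\varepsilon_j=(9/20)^j/100$. Round $j=0,1,\dots$ consists of the following three iterations, where $i=j\bmod2$ and $\varepsilon=\varepsilon_j$.

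| Retained constraints | Optimum $(\alpha,\beta,\omega,t)$ | Added constraint | Its violation |
|---|---|---|---|
| $H_{i,\varepsilon},\ B_{1-i}$ | $(0,0,-3,-24\varepsilon)$ | $A_i$ | $4$ |
| $H_{i,\varepsilon},\ B_{1-i},\ A_i$ | $(0,4,1,-20\varepsilon)$ | $B_i$ | $2$ |
| $H_{i,\varepsilon},\ A_i,\ B_i$ | $(0,2,1,-18\varepsilon)$ | $H_{1-i,\varepsilon_{j+1}}$ | $(1+10\varepsilon_{j+1})^2/2$ |

Note that $B_{1-i}=\alpha+\beta-\omega-3$. The three points are the unique solutions for the retained constraints, because $t\ge g_\varepsilon$ and

$$
\begin{aligned}
g_\varepsilon&=-24\varepsilon+(1+2\varepsilon)\alpha+\varepsilon\beta-2\varepsilon B_{1-i}\\
&=-20\varepsilon+\alpha-\varepsilon B_{1-i}-\varepsilon A_i\\
&=-18\varepsilon+(1-2\varepsilon)\alpha-\varepsilon B_i-3\varepsilon A_i.
\end{aligned}
$$

At the third point $B_{1-i}=-2$. The first point of the next round is $(0,0,3,-10.8\varepsilon)$ in the present coordinates. There $A_i=-2$ and $g_\varepsilon=-12\varepsilon<t$. So each deleted constraint is strictly satisfied, and the table describes a bounded run.

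The added constraint is always the most violated one. At all three points every $H$-constraint has value less than $2$, and no $A$- or $B$-constraint is violated except the one added. At the third point, for $\varepsilon'\in[0,1/100]$, we have $H_{i,\varepsilon'}<1/2$ and

$$H_{1-i,\varepsilon'}=\tfrac12(1+10\varepsilon')(1-10\varepsilon'+20\varepsilon_{j+1}),$$

which is largest at $\varepsilon'=\varepsilon_{j+1}$. The run is infinite, and its values tend to $0<V^*$.

**Example 2 (polyhedral cones).** Let $X=\mathcal K$ be a proper polyhedral cone with $n\ge3$, and let $f$ be linear and positive on $\mathcal K\setminus\{0\}$. Let $p_i$, $i\in\mathbb Z/q\mathbb Z$, be the vertices, in cyclic order, of a two-dimensional face of the polytope $\mathcal K\cap\{f=1\}$.

Choose linear functions $\zeta_i$ with $0\le\zeta_i\le f/2$ on $\mathcal K$ whose zeros in $\mathcal K$ form the cone generated by $p_{i+1}$ and $p_{i+2}$. Put $\psi_i:=\zeta_{i-1}/\zeta_{i-1}(p_{i+2})$. Choose $r_0\in(0,1/20]$ with $r_0\psi_i\le f/4$ on $\mathcal K$ for all $i$, and define

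$$c(x,(i,r)):=(1+4r)\bigl(1-2r-f(x)+\zeta_i(x)+r\psi_i(x)\bigr),\qquad0\le r\le r_0.$$

Every $x\in\mathcal K$ with $f(x)>4$ is a Slater point. The optimal value is attained, and the $\zeta_i$ have no common zero in $\mathcal K\setminus\{0\}$. So the constraints with $r=0$ give $V^*>1$.

Put $\eta:=\min_i\zeta_i(p_i)/2$ and

$$r_k:=4^{-k}r_0,\qquad x^k:=(1-2r_k)p_k,\qquad E_k:=\{(k-1,r_k)\},\qquad s^k:=(k,r_{k+1}).$$

The point $x^k$ is the unique solution of $\mathrm P(E_k)$, because $\zeta_{k-1}+r_k\psi_{k-1}$ is nonnegative on $\mathcal K$ and vanishes there only on the ray through $p_k$. Moreover,

$$c(x^k,s^k)\ge(1-2r_k)\zeta_k(p_k)>\eta,\qquad c(x^{k+1},(k-1,r_k))=-\tfrac12(1+4r_k)(r_k+r_k^2)<0.$$

This is therefore an infinite bounded run, and its values tend to $1<V^*$.

For $\mathcal K=\mathbb R^3_+$, take $f=x_0+x_1+x_2$, $\zeta_i=x_i/2$ and $r_0=1/20$. Then

$$c(x^k,(k,r))=\tfrac12(1+4r)(1-4r+8r_{k+1})$$

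is largest at $r=r_{k+1}$, where it exceeds $1/2$. The other two families have values at most $2r_k(1+4r)<1/2$ at $x^k$. So in this case $s^k$ is the most violated index.

**Remark.** Add the permanent constraint $f(x)\ge1/2$ to the last instance. It is never active, and the sequence becomes a run of the algorithm in [11]. The multiplier of the retained index is $1/(1+4r_k)$, and conditions (ii)–(iv) of Assumption C in [11] hold. Thus [11, Theorem 4.3] does not extend from a single SOC to products of SOCs.

**Lemma 4.1** *Let $Q$ be the side constraint of one of these examples. Let $X$ be closed and convex, and let $\pi$ be an affine map with $\pi(X)\subseteq Q$. Suppose that the image of a bounded subset of $X$ contains all iterates and a Slater point of the example. Then the problem over $X$ with data $f\circ\pi$ and $c(\pi(\cdot),s)$ has a Slater point and an infinite bounded run with the same indices and constraint values. The limit of its objective values is less than the optimal value.*

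*Proof.* If a subproblem of the example has the unique solution $x^k$, the corresponding subproblem over $X$ has the solution set $X\cap\pi^{-1}(x^k)$. The least-norm points of these sets are bounded and form the required run. A preimage in $X$ of the Slater point is a Slater point. Since $\pi(X)\subseteq Q$, the optimal value is at least that of the example. ∎

### 4.4 Characterization theorems

We call $X$ *terminating* if every bounded run of Algorithm 1 is finite, for every $\eta>0$ and every problem (1.1) over $X$ that satisfies Assumptions A and B.

**Theorem 4.3** *For a nonempty closed convex set $C$, the following are equivalent.*

(a) *Any two exposed faces of $C$ are disjoint or nested.*

(b) *$C\times\mathbb R^l$ is terminating for every $l\ge0$.*

(c) *For every problem over $C\times\mathbb R^2$ with affine data and a Slater point, and every $\eta>0$, each bounded run that always adds a most violated index is finite.*

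*Proof.* The exposed faces of $C\times\mathbb R^l$ are the sets $F\times\mathbb R^l$ with $F$ an exposed face of $C$. So (a) implies (b) by Theorem 4.1. Clearly (b) implies (c).

Suppose that (a) fails. Then there are exposed faces $F_0,F_1$ and points $p\in F_0\cap F_1$, $p_0\in F_0\setminus F_1$ and $p_1\in F_1\setminus F_0$. Let $\varphi_i$ be an affine function that is nonnegative on $C$ and vanishes there exactly on $F_i$. Scale these functions so that $\varphi_0(p_1)=\varphi_1(p_0)=4$.

The map $(\varphi_0,\varphi_1)$ sends $C$ into $\mathbb R^2_+$. It sends the triangle with vertices $p,p_0,p_1$ onto $\{v\ge0\mid v_0+v_1\le4\}$. Lemma 4.1 therefore applies to Example 1 with $\pi(u,w,t)=(\varphi_0(u),\varphi_1(u),w,t)$, and (c) fails. ∎

In particular, even a single SOC of dimension at least two ceases to be terminating when two free variables are added. We now turn to cones without free variables.

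**Theorem 4.4** (a) *A symmetric cone is terminating if and only if its rank is at most two, that is, if and only if it is linearly isomorphic to a single SOC.*

(b) *A proper cone in $\mathbb R^3$ is terminating if and only if it is not polyhedral.*

(c) *A proper cone of dimension at least three is not terminating if it is polyhedral or is a product of two nonzero proper cones.*

*In each negative case there is an infinite bounded run on a problem with affine data.*

*Proof.* The symmetric cones of rank at most two are isomorphic to the SOCs, which include $\mathbb R_+$ and, up to isomorphism, $\mathbb R_+^2$ [7]. They satisfy condition (i) of Theorem 4.2. If the rank is at least three, take three elements of a Jordan frame. They are pairwise orthogonal elements of the self-dual cone. The inner products with them therefore map the cone onto $\mathbb R^3_+$, and Lemma 4.1 applies to Example 2. This proves (a).

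Part (b) and the polyhedral case of (c) follow from Theorem 4.2 and Example 2.

For a product $\mathcal K_1\times\mathcal K_2$ we may assume $\dim\mathcal K_1\ge2$. Take two linear functions that are nonnegative on $\mathcal K_1$ and expose distinct rays of it, and one that is positive on $\mathcal K_2\setminus\{0\}$. Together they map the product onto $\mathbb R^3_+$, and Lemma 4.1 applies again. ∎

Thus the exponential cone and the three-dimensional power cones are terminating. So are all $p$-norm cones with $1<p<\infty$, by Theorem 4.2. The semidefinite cones of order at least three are not.

## 5 Convergence analysis of Algorithm 2

### 5.1 Finite termination and accuracy of the output

In this subsection we assume only that (1.1) has an optimal solution and that

$$X_*:=\{x\in X\mid f(x)\le V^*\}$$

is bounded. In the setting of [11], boundedness is arranged by including finitely many constraints in $X$. Every subproblem of Algorithm 2 is a relaxation of (1.1), so its optimum exists and lies in $X_*$.

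Call two points $x,y$ *separated* if $|c(x,s)-c(y,s)|>\rho$ for some $s\in\Omega$. Let $N$ be the largest number of pairwise separated points in $X_*$. It is finite by compactness and uniform continuity.

Let subproblem $k$ be the one whose solution in Step 2 gave $x^k$, with subproblem $0$ having only the constraint $x\in X$. Let $a_k$ be the largest $a$ such that the first $a$ listed constraints of subproblem $k$ are all retained in Step 3. Then $a_0=0$ and $0\le a_k\le n$. These $a_k$ constraints reappear unchanged in subproblem $k+1$. Every other retained constraint reappears with its right-hand side reduced by at least $\rho$.

**Proposition 5.1** *Suppose that $x^{k+1}$ is generated, that $j\le k$, and that $a_i\ge a_k$ for $j\le i\le k$. Then $x^j$ and $x^{k+1}$ are separated. If $j<k$, then also $a_k<n$.*

*Proof.* If $j=k$, we have $c(x^k,s^k)>(n+1)\rho$ and $c(x^{k+1},s^k)\le n\rho$.

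Let $j<k$. Since $x^j\prec x^k$, the point $x^j$ violates a retained constraint $c(x,s)\le b$ of subproblem $k$. The first $a_k$ constraints of subproblem $k$ were already imposed in subproblem $j$, with the same right-hand sides. So the violated constraint is not one of them. Hence $a_k<|E_k|\le n$, and

$$c(x^{k+1},s)\le b-\rho<c(x^j,s)-\rho.\qquad∎$$

**Theorem 5.1** *Suppose that (1.1) has an optimal solution and that $X_*$ is bounded. Then, for all choices in Steps 1 and 3, Algorithm 2 stops after adding fewer than $2N^n$ indices. Its output $x_\eta$ satisfies*

$$x_\eta\in X,\qquad f(x_\eta)\le V^*,\qquad\max_{s\in\Omega}c(x_\eta,s)\le\eta,\tag{5.1}$$

*and the distance from $x_\eta$ to the solution set tends to zero as $\eta\to0$. If $X_*$ lies in a ball of radius $R$ and each $c(\cdot,s)$ is $L$-Lipschitz on $X_*$, the number of added indices is less than*

$$2\left(1+\frac{2(n+1)LR}{\eta}\right)^{n^2}.$$

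*Proof.* An *$a$-block* is a finite set of consecutive iterations $k$, each of which generates $x^{k+1}$ and has $a_k\ge a$. Let $T_a$ be the supremum of the lengths of the $a$-blocks, the empty block included. The last assertion of Proposition 5.1 gives $T_n\le1$.

Let $a<n$, and let $k_1<\dots<k_p$ be the iterations of an $a$-block at which $a_k=a$. If $p\ge1$, Proposition 5.1 shows that the points

$$x^{k_1},\ x^{k_1+1},\ x^{k_2+1},\ \dots,\ x^{k_p+1}$$

are pairwise separated. Thus $p+1\le N$, which also holds if $p=0$. Deleting these $p$ iterations leaves at most $p+1$ blocks, each an $(a+1)$-block. Therefore

$$T_a+1\le N(T_{a+1}+1).$$

It follows that $T_0+1\le2N^n$. Every finite initial part of the run is a $0$-block, so the first claim holds.

The properties (5.1) follow from $x_\eta\in X_*$ and the stopping test. Since $X_*$ is compact and every accumulation point of $x_\eta$ as $\eta\to0$ solves (1.1), the distance to the solution set tends to zero. Finally, separated points are more than $\rho/L$ apart. Comparing volumes of balls gives $N\le(1+2LR/\rho)^n$. ∎

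If there is a Slater point as in Assumption A, then $(\sigma x_\eta+\eta\bar x)/(\sigma+\eta)$ is feasible. Convexity then gives the error bound

$$0\le V^*-f(x_\eta)\le\eta\,\frac{f(\bar x)-V^*}{\sigma}.$$

### 5.2 Necessity of changing the subproblems

One might try to keep the exact constraints and store a few inactive indices instead. The last result shows that this cannot give the guarantee of Theorem 5.1. It also shows that Assumption B cannot be omitted from Theorem 4.1.

**Proposition 5.2** *For every $d\ge1$ there are $\eta>0$ and a problem (1.1) over a ball in $\mathbb R^3$, with continuously differentiable data and a Slater point, that have the following property. Replace Step 3 of Algorithm 1 by any rule that keeps at most $d$ indices of $E_k\cup\{s^k\}$, active or not. Then some choices in Steps 0 and 1 give an infinite run.*

*Proof.* Let $p_0,\dots,p_{d+1}$ be equally spaced on the unit circle, and put $\gamma:=\cos(2\pi/(d+2))$ and $\eta:=(1-\gamma)^2$. Minimize $t$ over the points $(u,t)\in\mathbb R^2\times\mathbb R$ of norm at most $20$, subject to

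$$c\bigl((u,t),(i,j,\varepsilon)\bigr):=\max\{0,p_i^\top u-\gamma\}^2+\varepsilon\|u-p_j\|^2-10\varepsilon-t\le0$$

for $i\ne j$ and $\varepsilon\in[0,1]$. The point $(0,5)$ is a Slater point. The first term of $c$ equals $\eta$ at $p_i$ and vanishes at the other points $p_j$.

Put $\varepsilon_k:=2^{-k}$ and $E_0:=\{(0,1,1)\}$. Suppose inductively that $x^k=(p_i,-10\varepsilon_k)$ and that each index of $E_k$ has $\varepsilon\ge\varepsilon_k$. Since $|E_k|\le d$, some $j\ne i$ is not the first component of any index of $E_k$. Choose $s^k:=(i,j,\varepsilon_{k+1})$. Then $c(x^k,s^k)>\eta$.

The unique solution of $\mathrm P(\{s^k\})$ is $(p_j,-10\varepsilon_{k+1})$. At this point, each constraint of $E_k$ has value at most $4\varepsilon-10\varepsilon+5\varepsilon_k<0$. So this point is $x^{k+1}$, and the induction continues. ∎
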